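\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\title{Rapid mixing does not make diffusion bridges easy to simulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long bridges of an ergodic diffusion can be simulated by coupling a forward path to a time-reversed one. We show that rapid mixing does not guarantee that this method, or any other, is efficient in high dimension. We consider time-reversible diffusions in $\R^d$ with constant diffusion matrix, a gradient drift with Lipschitz constant one, and relaxation time at most $\kappa$. Algorithms learn about the drift by evaluating the potential and its derivatives. For universal constants $c$ and $C$, let $d\ge C$ and $C\le\kappa\le d^2$, and let the interval length $T$ lie between $C\kappa d$ and $e^{d/10}$. Then every algorithm that makes at most $\binom{d+\kappa}{d}^{c/\log\kappa}$ evaluations has, for some such diffusion, total variation error close to one at typical end-points. This number is superpolynomial in $d$ whenever $\kappa\to\infty$, however slowly, and exponential when $\kappa=d^2$. Unconditioned paths have polynomial cost. For drifts that are contractive at distances above $\sqrt\beta$, a weighted version of the coupling method simulates long bridges to fixed accuracy with $e^{O(\beta)}dT^2$ evaluations. For $C\le\beta\le d$ the order of this exponent is optimal, even among diffusions with relaxation time at most $\beta^2$.

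\medskip\noindent
{\bf Key words:} computational complexity; coupling; diffusion bridge; Langevin diffusion; spectral gap; time-reversal.
\end{abstract}

\section{Introduction}

In this paper we prove that the bridges of a rapidly mixing multivariate diffusion can be exponentially more expensive to simulate than the diffusion itself. The question matters for inference from discrete observations, where the EM-algorithm and the Gibbs sampler have to fill in the path between consecutive data points.

Our starting point is the method of Bladt, Finch and S{\o}rensen (2016, 2022). To join $a$ to $b$ in time $T$, they run the time-reversed diffusion from $b$, couple a forward path from $a$ to it, and splice the two paths where they meet. The method is intended for general ergodic diffusions and long intervals, and its cost for a given diffusion is linear in $T$. It suggests an attractive principle. Once $T$ exceeds the mixing time, the two halves of the bridge are nearly unconditioned paths, and their free ends have nearly the same distribution. So if the time-reversal is known, a long bridge should cost little more than an ordinary path. A particular coupling might be too slow, but one would expect a better coupling, or a different algorithm, to repair this.

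We show that the principle is false. We work with Langevin diffusions, which are their own time-reversal and have an explicit invariant density. The drift has Lipschitz constant one, and the relaxation time is at most $\kappa$. The cost of an algorithm is the number of points at which it evaluates the potential and its derivatives, and all other computation is free. The end-points are two observations of the stationary process. For large $d$ and $C\le\kappa\le d^2$, we prove that the worst-case cost of simulating the bridge at integer times, even very crudely, is at least
\[
\binom{d+\kappa}{d}^{c/\log\kappa}
\]
for every $T$ between $C\kappa d$ and $e^{d/10}$. For fixed $\kappa$ this is of order $d^{\,c\kappa/\log\kappa}$. Thus there is no polynomial algorithm even when $\kappa=\log\log d$. For $\kappa=d^2$ the bound is exponential in $d$. The same bound applies to the simulation of any coupling, co-adapted or not, under which two copies started from independent stationary points are likely to meet.

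The result also has a positive side. The classical condition for coupling is that the drift is contractive at large distances, say above $\sqrt\beta$. Under this condition we show that coupling and time-reversal, with an added weight, give long bridges at cost $e^{O(\beta)}dT^2$. For $C\le\beta\le d$ no algorithm improves the order of the exponent, even if it is promised that the relaxation time is at most $\beta^2$.

The lower bound is based on the following construction. A sphere is mapped into $\R^d$ by a random homogeneous polynomial of degree $p$, and the potential holds the diffusion close to the image $M$. The relaxation time is at most of order $p\log p$, whatever the dimension, and a bridge has to travel along $M$. An algorithm can explore $M$ from $a$ and from $b$. However, by symmetry it cannot tell how the two explored parts are placed relative to each other on the sphere. To find out, it needs a number of evaluations that is a fixed power of the number of coefficients of the polynomial.

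Many bridge samplers are available. They include the path-space Metropolis--Hastings algorithms of Roberts and Stramer (2001), the exact algorithms of Beskos et al.\ (2006), the guided proposals of Delyon and Hu (2006) and Schauer et al.\ (2017), and the learned drifts of Heng et al.\ (2021). In dimension one, linear cost in $T$ was obtained by Bladt and S{\o}rensen (2014), and without discretization error by Mider et al.\ (2019). Recently Blanchet et al.\ (2026) constructed exact samplers for uniformly elliptic bridges with bounded coefficients. Their expected cost is polynomial in $T$, with constants that depend on the dimension. Our bound covers every method that accesses the drift by evaluation, and it includes the evaluations spent on training or burn-in.

We know of no earlier lower bound of this kind for bridges of rapidly mixing diffusions. Exponential lower bounds for sampling a density, such as that of Ge et al.\ (2018), hide a mode and so rely on slow mixing. With a spectral gap, sampling has polynomial cost (Chewi et al., 2022), and the lower bound of Zhou and Suzuki (2026) under a log-Sobolev inequality is linear in the condition number. Gupta et al.\ (2024) showed under cryptographic assumptions that conditioning on an informative measurement can be hard, whereas our end-points are almost independent. Kumar and Ramesh (2001) exhibited a rapidly mixing Markov chain for which Markovian couplings are slow.

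The idea closest to ours comes from graph theory. A random walk on an expander mixes quickly, but paths between given vertices can be hard to find; see the birthday argument of Goldreich and Ron (2002) and the hash functions of Charles et al.\ (2009). The polynomial manifold is a substitute for the graph. It allows the relaxation time to stay bounded while the confining barrier grows linearly in $d$.

The rest of the paper is arranged as follows. Section 2 defines the cost of an algorithm and states the lower and upper bounds. Section 3 constructs the hard diffusions and states their properties. Section 4 discusses the consequences for inference. All proofs are given in Section 5.

\section{The cost of diffusion bridge simulation}

Let $X$ be the $d$-dimensional diffusion
\begin{equation}\label{sde}
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t ,
\end{equation}
where $W$ is a Wiener process, $U$ is smooth and $e^{-U}$ is integrable. The process is time-reversible with invariant density $\nu\propto e^{-U}$. We write $p_t(x,y)$ for its transition density. Units are chosen so that
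\begin{equation}\label{lip}
\|\nabla^2U(y)\|\le1\quad\mbox{for all }y .
\end{equation}
Matrices and higher derivatives are measured in operator norm. The total variation distance $\|\cdot\|_{TV}$ takes values in $[0,1]$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

The {\it relaxation time} is at most $\kappa$ if the spectral gap is at least $1/\kappa$, that is, if
\begin{equation}\label{gap}
{\rm Var}_\nu(\varphi)\le\kappa\int|\nabla\varphi|^2d\nu
\end{equation}
for all bounded Lipschitz functions $\varphi$. We also use a condition from the coupling literature (Lindvall and Rogers, 1986; Eberle, 2016):
\begin{equation}\label{contr}
\ip{\nabla U(y)-\nabla U(y')}{y-y'}\ge\mu|y-y'|^2\quad\mbox{whenever }|y-y'|^2\ge\beta .
\end{equation}
Here $0<\mu\le1$ and $\beta\ge1$.

\subsection{Algorithms and their error}

An {\it evaluation} at $y\in\R^d$ returns the exact values of $U$ and all its derivatives at $y$. An {\it algorithm of cost} $Q$ is a measurable, possibly randomized, procedure that makes at most $Q$ evaluations at adaptively chosen points. It may know the class to which $U$ belongs, but it has no other access to $U$.

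Let $T$ be an integer. A {\it bridge algorithm} receives $a$ and $b$ and returns a sequence $Z_0=a,Z_1,\ldots,Z_T=b$. Denote the law of this sequence by $\mathcal A_{a,b}$. Denote the law of $(X_0,X_1,\ldots,X_T)$ given $X_0=a$ and $X_T=b$ by $\mathcal B_{a,b}$. The {\it error} of the algorithm is
\[
\iint\|\mathcal A_{a,b}-\mathcal B_{a,b}\|_{TV}\,\nu(a)p_T(a,b)\,da\,db .
\]
Only integer times are requested, and end-points that are rare in data carry little weight. For comparison we record the standard estimate for unconditioned paths.

\begin{lem}\label{euler}
Assume \eqref{lip}, and let $1/\delta$ be an integer. Start the diffusion and the Euler scheme with step size $\delta$ from $\nu$. Then their laws on the grid $0,\delta,\ldots,T$ are within $\sqrt{dT\delta}$ in total variation.
\end{lem}

A path from a stationary initial point can therefore be simulated with error $\eta$ at a cost of order $dT^2/\eta^2$.

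\subsection{The lower bound}

The following theorem is our main result.

\begin{theo}\label{main}
There are universal constants $c,C,\mu_0>0$ with the following property. Let $d\ge C$ and $C\le\kappa\le d^2$ be integers, and put
\[
Q=\binom{d+\kappa}{d}^{c/\log\kappa}.
\]
There is a family $\mathcal U$ of smooth potentials on $\R^d$ that satisfy \eqref{lip}, \eqref{gap}, condition \eqref{contr} with $\mu=\mu_0$ and $\beta=Cd$, and
\begin{equation}\label{mix}
\|p_t(y,\cdot)-\nu\|_{TV}\le\exp\{C(d+|y|^2)-t/\kappa\},\qquad t>0,\ y\in\R^d,
\end{equation}
and for which the following hold.
\begin{description}
\item{\rm(a)} Let $C\kappa d\le T\le e^{d/10}$. Every bridge algorithm of cost $Q$ has error at least $1-1/Q$ for some $U\in\mathcal U$.
\item{\rm(b)} Let $T\le e^{d/10}$. Suppose an algorithm of cost $Q$ receives independent draws $a$ and $b$ from $\nu$ and returns sequences $Y_0=a,\ldots,Y_T$ and $Y'_0=b,\ldots,Y'_T$. Then for some $U\in\mathcal U$,
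\[
P(Y_i=Y'_j\mbox{ for some }i,j)\le\eta+\eta'+1/Q .
\]
Here $\eta$ and $\eta'$ are the total variation distances from the laws of the two sequences to that of the stationary sequence $(X_0,\ldots,X_T)$.
\end{description}
\end{theo}

For $\kappa\le\sqrt d$ we have $Q\ge d^{\,c\kappa/(2\log\kappa)}$. Hence no bridge algorithm with error $1/2$ under \eqref{lip} and \eqref{gap} has cost bounded by $f(\kappa)(dT)^A$, whatever the function $f$ and the constant $A$. For $\kappa=d^2$ we have $Q\ge e^{cd/2}$. The upper limit on $T$ is harmless. The proof gives $Q\le e^{d/10}$, so for longer intervals the output alone has more than $Q$ terms.

\subsection{Simulation by coupling and time-reversal}

We next give an upper bound in the same model. The algorithm follows Bladt, Finch and S{\o}rensen (2016): it simulates a path backwards from $b$, recovers the noise that drives it forwards, and feeds this noise to a path from $a$. We force the paths to meet and compensate by a Girsanov weight, as in the coupling by change of measure of Arnaudon et al.\ (2006).

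Let $1/\delta$ be an integer, put $I=T/\delta$ and $\Phi(y)=y-\delta\nabla U(y)$, and fix a threshold $\cE_0$ and an integer $n_0$.
\begin{description}
\item{1.} Run the Euler scheme from $b$ for $I$ steps, and label the values $Y_I=b,Y_{I-1},\ldots,Y_0$. Put $\xi_i=\{Y_i-\Phi(Y_{i-1})\}/\sqrt{2\delta}$.
\item{2.} Put $Y'_0=a$ and $Y'_i=\Phi(Y'_{i-1})+\sqrt{2\delta}(\xi_i+s_i)$. Here $s_i=0$ if $i\delta\le T-1$. Otherwise $s_i$ is the vector $\{\Phi(Y_{i-1})-\Phi(Y'_{i-1})\}/\sqrt{2\delta}$, shortened to length $\sqrt{8\beta\delta}$ if it is longer.
\item{3.} Put $\cE=\exp(-\sum_i\ip{s_i}{\xi_i}-\frac12\sum_i|s_i|^2)$. If $Y'_I=b$, then with probability $\min(1,\cE/\cE_0)$ return the values of $Y'$ at integer times.
\item{4.} If nothing was returned, go to 1. After $n_0$ failures return any sequence.
\end{description}

\begin{theo}\label{upper}
Assume \eqref{lip} and \eqref{contr}. Let $0<\eta<1$ and $T\ge1+\mu^{-1}\log\{4d/(\mu\eta)\}$. Then $\delta$, $\cE_0$ and $n_0$ can be chosen as functions of $(\beta,d,T,\eta)$ so that the error is at most $\eta$ and the cost is at most $Ce^{24\beta}dT^2\eta^{-8}$.
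\end{theo}

The constants have not been optimized. One factor $T$ is due to the step size in Lemma \ref{euler}. Together the two theorems determine the order of the exponent.

\begin{cor}\label{sharp}
There are universal constants $c,C,\mu>0$ with the following property. Let $C\le\beta\le d$ and $\beta^3+C\log d\le T\le e^{c\beta}$. Consider the potentials that satisfy \eqref{lip}, \eqref{contr}, and \eqref{gap} with $\kappa=\beta^2$. The least cost of a bridge algorithm with error at most $1/2$ for all of them lies between $e^{c\beta}$ and $Ce^{24\beta}dT^2$.
\end{cor}

\section{A diffusion near a hidden manifold}

In this section we construct the family $\mathcal U$. We assume throughout that $d$ and $\kappa$ exceed a large universal constant and that $\kappa\le d^2$. It is convenient to use units in which the manifold has size of order one and the Lipschitz constant $L$ is of order $d$. We rescale at the end.

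\subsection{The manifold}

For small universal constants $c_1$ and $c_2$, put
\[
m=\lfloor d/2\rfloor,\quad n=\Big\lfloor\frac{c_1d}{\log\kappa}\Big\rfloor,\quad k=\Big\lfloor\frac{c_2\kappa}{\log\kappa}\Big\rfloor,\quad p=2k,\quad N=\binom{n+k-1}{k}.
\]
We verify in Section 5 that
\begin{equation}\label{Nsize}
\max\Big\{d^{150},\binom{d+\kappa}{d}^{c/\log\kappa}\Big\}\le N\le e^{d/100}.
\end{equation}

Let $S$ be the unit sphere of $\C^n$, let $\cH$ be the space of symmetric tensors in $(\C^n)^{\otimes p}$, and put $\psi(x)=x^{\otimes p}$. Complex inner products are linear in the second argument. Let $G:\cH\to\C^m$ have independent centred complex Gaussian entries of variance $1/m$ in orthonormal bases. We regard $\C^m$ as a subspace of $\R^d$ and define
\[
F(x)=G\psi(x),\qquad M=F(S),\qquad \varrho(y)={\rm dist}(y,M).
\]
For a small constant $\varepsilon_0$, we call $G$ {\it good} if
\begin{equation}\label{good}
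|\ip{F(x)}{F(x')}-\ip{x}{x'}^p|\le\varepsilon_0\quad\mbox{for all }x,x'\in S .
\end{equation}

Near $x\in S$ we use coordinates $\theta=(t,w)\in\R\times x^\perp\cong\R^{2n-1}$, where $x^\perp$ is the complex orthogonal complement. The charts are
\[
\Psi_x(\theta)=e^{it}(1+|w|^2/p)^{-p/2}\,\psi(x+w/\sqrt p),\qquad f_x=G\Psi_x .
\]
Let $g_0=D\Psi_x^\top D\Psi_x$ and $g=Df_x^\top Df_x$ be the real metric tensors. Let $H_y(\theta)$ be the Hessian of $\theta\mapsto\frac12|y-f_x(\theta)|^2$. If $f_x(\theta)$ is the point of $M$ nearest to $y$, put
\[
J(y)=\frac{\sqrt{\det g_0(\theta)\det g(\theta)}}{\det H_y(\theta)} .
\]
This does not depend on the chart, because a Hessian transforms as a tensor at a critical point. Finally, let $\Pi_x$ be the orthogonal projection onto the normal space of $M$ at $F(x)$.

Random projections are known to preserve the geometry of manifolds (Baraniuk and Wakin, 2009). We need the following version, with constants that do not depend on $n$ or $p$.

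\begin{lem}\label{geom}
There are universal constants $\varepsilon_0$, $\theta_0\le1$ and $r_0\le\theta_0/8$ such that the following hold for every good $G$.
\begin{description}
\item{\rm(i)} On $|\theta|\le\theta_0$, the derivatives of $f_x$ and $\Psi_x$ of order at most five are bounded by $C$, and $g$ and $g_0$ have eigenvalues in $[1/2,2]$.
\item{\rm(ii)} If $|y-F(x)|\le r_0$, then $H_y$ has eigenvalues in $[1/2,2]$ on $|\theta|\le\theta_0$. The function $|y-f_x(\theta)|^2$ has exactly one critical point there, and it gives the unique point of $M$ nearest to $y$.
\item{\rm(iii)} On $\{\varrho<r_0\}$, the functions $\varrho^2$ and $d^{-1}\log J$ are smooth. They and their first three derivatives are bounded by $C$.
\item{\rm(iv)} Let $x$ be uniform on $S$, let $\xi$ be an independent standard Gaussian vector in $\R^d$, and let $K>0$ and $0<s<r_0$. Given $|\Pi_x\xi|\le s\sqrt K$, the point
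\begin{equation}\label{draw}
Y=F(x)+\Pi_x\xi/\sqrt K
\end{equation}
has density proportional to $Je^{-K\varrho^2/2}1_{\{\varrho\le s\}}$.
\end{description}
If $c_1$ is small enough, then $G$ is good with probability at least $1/2$.
\end{lem}

\subsection{The potential}

Put $\sigma=r_0/200$ and $r=\sigma/30$. Let $\lambda=A_1d$, $K=A_2d$ and $L=A_3d$. The large universal constants $A_1,A_2,A_3$ are chosen in this order, and then $c_1$ and $c_2$ are chosen. Fix $x_o\in S$ and put
\[
o=F(x_o),\qquad U_\infty(y)=\tfrac12\lambda|y-o|^2,\qquad r'=r\lambda/(8K).
\]
Let $u$ be a smooth function on $[0,\infty)$ with $u(0)=0$ and
\[
\begin{array}{ll}
u'(s)=s\ \mbox{ on }[0,r/3],&u'\ge r/3,\ |u''|\le1\ \mbox{ on }[r/3,2r/3],\\[1mm]
u'(s)=r-s\ \mbox{ on }[2r/3,r-r'],\quad&0\le u'\le r'\ \mbox{ on }[r-r',r],
\end{array}
\]
and with $u'=0$ on $[r,\infty)$. Let $\chi$ be a smooth function equal to one on $[0,r/4]$ and to zero on $[r/3,\infty)$. For good $G$ define
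\begin{equation}\label{U0}
U_0=U_\infty+Ku(\varrho)-\chi(\varrho)(U_\infty+\log J).
\end{equation}
Near $M$ we have $e^{-U_0}=Je^{-K\varrho^2/2}$. On $\{\varrho\ge r\}$ we have $U_0=U_\infty+Ku(r)$. The drift there leads back to $M$ but reveals only the point $o$. By Lemma \ref{geom}, the second and third derivatives of $U_0$ are bounded by $Cd$.

To allow for exact real arithmetic we add a tiny perturbation. Put $h=e^{-10d}$. Let $\phi_1$ be the convolution of three copies of $1_{[-1/2,1/2]}$ with a smooth even probability density supported in $[-1/4,1/4]$, and put $\phi(y)=\prod_i\phi_1(y_i)$. With $\omega_z$ independent and uniform on $[-1,1]$, define
\begin{equation}\label{Udef}
U(y)=\sum_{z\in h\mathbb Z^d}\{U_0(z)+h^{5/2}\omega_z\}\,\phi\Big(\frac{y-z}{h}\Big).
\end{equation}
An evaluation of $U$ involves at most $4^d$ of the coefficients. In the rest of this section, $X$ and $\nu$ refer to this potential.

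We call a finite sequence $(y_i)$ a {\it chain} if $\varrho(y_i)\le r$ and $|y_i-y_{i-1}|\le r$ for all $i$.

\begin{lem}\label{pot}
For every good $G$ and every $\omega$ the following hold.
\begin{description}
\item{\rm(i)} $\|\nabla^2U\|\le L$ and $|U-U_\infty|+|\nabla U-\nabla U_\infty|\le Cd$.
\item{\rm(ii)} $\nu(\varrho>r/16)\le Ce^{-d}$. The unconditional law of \eqref{draw} is within $Ce^{-d}$ of $\nu$ in total variation.
\item{\rm(iii)} The relaxation time is at most $\kappa/L$.
\item{\rm(iv)} $\|p_t(y,\cdot)-\nu\|_{TV}\le\exp(Cd+\lambda|y-o|^2/4-Lt/\kappa)$.
\item{\rm(v)} If $X_0\sim\nu$, then $(X_{i/L})_{0\le i\le T}$ is a chain with probability at least $1-C(T+1)e^{-d}$.
\end{description}
\end{lem}

\subsection{What evaluations reveal}

We compare evaluations with a simpler kind of access to $G$. Let $R$ be a Haar distributed unitary matrix on $\C^n$, independent of $G$. Let $R_0$ be the identity on $\cH$, and put $R_1=R^{\otimes p}$. A {\it probe} specifies a side $j\in\{0,1\}$ and a vector $v\in\cH$, and it returns $GR_jv$. Side $0$ describes exploration from $a$ and $o$. Side $1$ describes exploration from $b$, in coordinates that differ by the unknown rotation.

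We require the vectors probed on each side to be orthonormal. By linearity this is no restriction. A vector can be replaced by its normalized component orthogonal to the earlier ones, or by any new orthogonal unit vector if that component vanishes. Let $V_j$ be the span of the vectors $R_jv$ probed on side $j$, and let $P_j$ be the orthogonal projection onto $V_j$. The part of the sphere known from side $j$ is
\[
\cK_j=\{x\in S:|\psi(x)-P_j\psi(x)|\le5\sigma\}.
\]

\begin{lem}\label{probe}
Suppose a randomized procedure, with no other access to $(G,R)$, makes $q$ adaptive probes and then names points $y_1,\ldots,y_\ell\in\R^d$. The probability that $G$ is good and one of the following statements fails is at most $3mq^2N^{-1/3}+(q+\ell+1)e^{-m}$.
\begin{description}
\item{\rm(i)} If $x\in S$ and $|y_i-F(x)|\le2r$ for some $i$, then $x\in\cK_0\cup\cK_1$.
\item{\rm(ii)} $|F(x)-GP_j\psi(x)|\le44\sigma$ for $x\in\cK_j$ and $j=0,1$.
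\item{\rm(iii)} $|F(x)-F(x')|\ge1$ for $x\in\cK_0$ and $x'\in\cK_1$.
\end{description}
\end{lem}

By (i), the procedure can hit $M$ only in one of the two known parts. By (ii), it can then tell where it has hit, so evaluations can be imitated by probes. By (iii), the two parts are far apart. This gives the last lemma.

\begin{lem}\label{nochain}
Let $U$ be the random potential \eqref{Udef}, with $G$ conditioned to be good. Suppose an algorithm of cost $N^{1/20}$ receives $o$ and two independent draws $a$ and $b$ from $\nu$. The probability that it returns a chain from $a$ to $b$ with at most $3e^{d/10}$ terms is at most $N^{-1/10}$.
\end{lem}

\section{Consequences for inference}

Data augmentation is used because the transition density is unknown. In Theorem \ref{main}(a), however, the law of two consecutive observations is within $Ce^{-d}$ of $\nu\otimes\nu$, as the proof shows. The observations are thus described very accurately by the explicit invariant density, while the path between them cannot be imputed. In high dimension, imputation can introduce a difficulty that is absent from the observed data.

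An efficiency guarantee for long bridges must therefore use more than a Lipschitz drift, a known time-reversal and a moderate relaxation time. Condition \eqref{contr} with fixed $\mu$ and $\beta=O(\log d)$ is sufficient, by Theorem \ref{upper}. Our lower bound is a worst-case statement about access by evaluation. It does not exclude fast methods for a particular parametric model. We also leave open whether, for each fixed $\kappa$, long bridges have polynomial cost with a degree that depends on $\kappa$.

\section{Proofs}

\pf{Lemma \ref{euler}} Integration by parts gives $\int|\nabla U|^2d\nu=\int\Delta U\,d\nu\le d$. Hence the stationary process satisfies $E|X_t-X_0|^2\le(t\sqrt d+\sqrt{2td})^2\le6td$ for $t\le1$. By Girsanov's theorem, the relative entropy of its law with respect to that of the interpolated Euler scheme is at most
\[
\frac14\int_0^TE|\nabla U(X_t)-\nabla U(X_{\delta\lfloor t/\delta\rfloor})|^2dt\le\frac32dT\delta .
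\]
Pinsker's inequality completes the proof. \halmos

\pf{\eqref{Nsize}} We have $N\le(k+1)^{n-1}\le\kappa^n\le e^{c_1d}$. The function $\mathcal I(s,t)=s\log(1+t/s)+t\log(1+s/t)$ is increasing in both arguments and homogeneous of degree one. For positive integers, $\frac12\mathcal I(s,t)\le\log\binom{s+t}{s}\le\mathcal I(s,t)$. Therefore
\[
\log N\ge\tfrac12\mathcal I(n-1,k)\ge\frac{c\,\mathcal I(d,\kappa)}{\log\kappa}\ge\frac{c}{\log\kappa}\log\binom{d+\kappa}{d}.
\]
If $\kappa\le\sqrt d$, then $\mathcal I(d,\kappa)\ge\frac12\kappa\log d$. If $\sqrt d\le\kappa\le d^2$, then $\mathcal I(d,\kappa)/\log\kappa\ge\sqrt d/4$. In both cases $N\ge d^{150}$ for large $\kappa$ and $d$. \halmos

We use the following net several times. Fix a subset of $S$ that comes within $r/(12ep)$ of every point of $S$ and has at most $(Cp)^{2n}\le e^{Cc_1d}\le e^m$ elements. Let $\mathcal P$ be a homogeneous polynomial of degree $p$ on $\C^n$ with values in a Hilbert space, and put $\|\mathcal P\|=\max_S|\mathcal P|$. Cauchy's estimate on discs of radius $1/p$ shows that $\mathcal P$ has Lipschitz constant at most $ep\|\mathcal P\|$ on the unit ball. If $x'$ is the net point nearest to $x$, it follows that
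\begin{equation}\label{net}
|\mathcal P(x)-\mathcal P(x')|\le r\|\mathcal P\|/12,\qquad\|\mathcal P\|\le2\max_{\rm net}|\mathcal P| .
\end{equation}

\pf{Lemma \ref{geom}} Assume $\varepsilon_0\le10^{-3}$. By \eqref{good}, $|F(z)|\le2|z|^p$. So the holomorphic map $w\mapsto F(x+w/\sqrt p)$ on $x^\perp$ is bounded by $2e^{|w|^2/2}$, and the same holds for $\psi$. Cauchy's estimates bound their derivatives on $|w|\le1$. The scalar factor in $\Psi_x$ has derivatives bounded uniformly in $p$. This proves the derivative bounds in (i) on $|\theta|\le1$.

For a unit vector $\theta=(t,w)$ put $z=itx/p+w/\sqrt p$. Then $D\Psi_x(0)\theta=D\psi(x)z$ has norm one, and $Df_x(0)\theta=DF(x)z$. Let $\Delta(x,x')=\ip{F(x)}{F(x')}-\ip{x}{x'}^p$. For complex $|\zeta|\le1$ we have $|x+\zeta z|^2\le1+4/p$. Hence $|\Delta(x+\zeta z,x+\zeta'z)|\le e^4\varepsilon_0$ on the unit bidisc. Cauchy's estimate for the mixed derivative gives $\big||Df_x(0)\theta|^2-1\big|\le e^4\varepsilon_0<0.06$. Since $H_y=g-\ip{y-f_x}{D^2f_x}$, the eigenvalue bounds in (i) and (ii) hold when $\theta_0$ and $r_0$ are small. We also take $\theta_0$ so small that $f_x$ is injective on $|\theta|\le\theta_0$.

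If $\ip{x}{x'}\ne0$, then $\psi(x')=\Psi_x(t,w)$ for some $w$ and some $|t|\le\pi$, and
\[
{\rm Re}\ip{x}{x'}^p=(1+|w|^2/p)^{-p/2}\cos t\le1-c\min(|\theta|^2,1).
\]
By \eqref{good}, every $x'$ with $\psi(x')\notin\Psi_x(\{|\theta|<\theta_0\})$ satisfies $|F(x)-F(x')|^2\ge2c\theta_0^2-4\varepsilon_0$. We now decrease $\varepsilon_0$ and $r_0$ so that this exceeds $4r_0^2$. Then $G$ embeds $\psi(S)$ in $\R^d$. Moreover, if $|y-F(x)|\le r_0$, all points of $M$ nearest to $y$ lie in the chart. Strict convexity gives (ii).

The implicit function theorem and the bound $\|H_y^{-1}\|\le2$ show that the critical point $\theta(y)$ is smooth, with its first three derivatives bounded by $C$. The three matrices in $J$ have order less than $d$, bounded inverses and bounded derivatives. Now (iii) follows from $D\log\det A={\rm tr}(A^{-1}DA)$.

By unitary invariance, $\psi(x)$ is uniform on $\psi(S)$. So $F(x)$ has density proportional to $(\det g_0/\det g)^{1/2}$ with respect to the volume on $M$. By (ii), the map that adds a normal vector of length less than $r_0$ to its base point is injective. Its Jacobian is $\det H_y/\det g$. This proves (iv).

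For fixed $x$ and $x'$, the variable $\ip{F(x)}{F(x')}$ is an average of $m$ independent subexponential variables with mean $\ip{x}{x'}^p$. Bernstein's inequality gives $P(|\Delta(x,x')|>\varepsilon_0/2)\le4e^{-cm}$. Applying the first bound in \eqref{net} to each argument shows that $\max|\Delta|$ is at most twice the maximum over pairs of net points. A union bound proves the last assertion. \halmos

\pf{Lemma \ref{pot}} (i) The integer translates of $\phi$ form a partition of unity and reproduce affine functions. Differentiating a factor $1_{[-1/2,1/2]}$ turns it into a difference operator. Hence each first or second partial derivative of \eqref{Udef} is a convex combination of the corresponding difference quotients of the coefficients, taken within distance $Ch\sqrt d$ of $y$. Taylor's formula gives
\begin{equation}\label{close}
|U-U_0|+|\nabla U-\nabla U_0|+\|\nabla^2U-\nabla^2U_0\|\le d^Ch^{1/2}\le e^{-d}.
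\end{equation}
Since $M$ lies in the ball of radius two, (i) follows from \eqref{U0} and Lemma \ref{geom} when $A_3$ is large. By \eqref{close}, it suffices to prove (ii) and (iii), up to constant factors, for $\nu_0\propto e^{-U_0}$.

(ii) The last term of \eqref{U0} and its first two derivatives are bounded by $C\lambda$, where $C$ does not depend on $A_2$. Put $s=r/16$. For large $A_1$, the Gaussian law proportional to $e^{-U_\infty}$ gives mass at least $1/2$ to $\{|y-o|\le s/2\}$. On that set $u(\varrho)\le s^2/8$, whereas $u(\varrho)\ge s^2/2$ on $\{\varrho>s\}$. Hence, for large $A_2$,
\[
\nu_0(\varrho>s)\le2\exp(C\lambda-3Ks^2/8)\le e^{-d}.
\]
Also $P(|\xi|>s\sqrt K)\le e^{-d}$. Now apply Lemma \ref{geom}(iv).

(iii) We combine a local Poincar\'e inequality with an exterior estimate, in the manner of Bakry et al.\ (2008). Let $\varphi$ be bounded and Lipschitz.

{\it Near the manifold.} Consider the part of minus the Laplacian on $S$ that acts in the directions $x^\perp$. On spherical harmonics of bidegree $(i,j)$ it has eigenvalue
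\[
(i+j)(i+j+2n-2)-(i-j)^2=4ij+2(n-1)(i+j);
\]
see Folland (1972). So the uniform law on $S$ satisfies a Poincar\'e inequality with constant $1/(2n-2)$ in which only derivatives along $x^\perp$ appear.

In \eqref{draw}, condition $\xi$ on $|\xi|\le r\sqrt K/4$. This conditional law has Poincar\'e constant at most one (Brascamp and Lieb, 1976). Unit speed along $x^\perp$ is speed $\sqrt p$ in the chart, and $\Pi_x$ has bounded derivative in the chart. So the derivative of $Y$ along $x^\perp$ is at most $C\sqrt p$. By tensorization,
\[
{\rm Var}\,\varphi(Y)\le(Cp/n+1/K)\,E|\nabla\varphi(Y)|^2 .
\]
The density of $Y$ is now proportional to $\nu_0$ times $P\{\chi^2_{2n-1}\le K(r^2/16-\varrho^2)\}$. This factor is at most one everywhere and at least $1/2$ on $\{\varrho\le r/8\}$. After subtracting the constant $E\varphi(Y)$ from $\varphi$, we obtain
\begin{equation}\label{inner}
\int_{\varrho\le r/8}\varphi^2d\nu_0\le\frac{Cp}{n}\int|\nabla\varphi|^2d\nu_0 .
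\end{equation}

{\it Away from the manifold.} We claim that every bounded Lipschitz function $f$ that vanishes on $\{\varrho\le r/16\}$ satisfies
\begin{equation}\label{outer}
\int f^2d\nu_0\le\frac Cd\int|\nabla f|^2d\nu_0 .
\end{equation}

Suppose first that $f$ also vanishes on $\{\varrho\ge r-r'\}$. Disintegrate $\nu_0$ along the normal rays $y=F(x)+se$, where $|e|=1$. The density on a ray is proportional to $e^{-U_0}s^{d-2n}\det H_y(0)$. Write it as $e^{-V(s)}$. On $[r/16,r]$, the first two derivatives of $V-Ku$ are bounded by $C\lambda$, with $C$ independent of $A_2$. Expanding $\int(f'-fV'/2)^2e^{-V}ds\ge0$ gives
\[
\int f'^2e^{-V}ds\ge\int(V'^2/4-V''/2)f^2e^{-V}ds .
\]
Let $A_2$ be large. On $[r/16,2r/3]$ we have $V'\ge Kr/32$ and $V''\le2K$. On $[2r/3,r-r']$ we have $V''\le-K/2$. In both cases $V'^2/4-V''/2\ge K/4$, which gives \eqref{outer} for such $f$.

Suppose next that $f$ vanishes on $\{\varrho\le r-2r'\}$. Outside this set, $|y-o|\ge r/2$ and
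\[
|\nabla U_0-\lambda(y-o)|\le2Kr'\le\lambda|y-o|/2 .
\]
Put $Z=\lambda(y-o)/4$ and expand $\int|\nabla f-fZ|^2d\nu_0\ge0$. This gives
\[
\int|\nabla f|^2d\nu_0\ge\int\big(\ip{Z}{\nabla U_0}-{\rm div}Z-|Z|^2\big)f^2d\nu_0\ge\Big(\frac{\lambda^2r^2}{64}-\frac{\lambda d}{4}\Big)\int f^2d\nu_0 .
\]
The last factor exceeds $\lambda$ when $A_1$ is large.

A general $f$ is split into two such functions by a cutoff in $\varrho$ with Lipschitz constant $1/r'\le C$. This gives $\int f^2d\nu_0\le(C/d)\int(|\nabla f|^2+f^2)d\nu_0$, and \eqref{outer} follows for large $d$.

Now apply \eqref{outer} to $\varphi$ times a cutoff that rises from zero to one between $\varrho=r/16$ and $\varrho=r/8$. The error term from the cutoff is controlled by \eqref{inner}. Adding \eqref{inner} shows that the relaxation time is at most $Cp/n$. Finally, $CLp/n\le C(c_2/c_1)\kappa\le\kappa$ when $c_2$ is small.

(iv) By the formulas of Girsanov and It\^o, $p_t(y,y)$ equals $(4\pi t)^{-d/2}$ times the expectation of $\exp\int_0^t(\frac12\Delta U-\frac14|\nabla U|^2)ds$ along a Brownian loop. Hence $p_{2/L}(y,y)\le(L/8\pi)^{d/2}e^d$. By (i), $\nu(y)\ge e^{-Cd}\lambda^{d/2}e^{-U_\infty(y)}$. Reversibility therefore gives
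\[
\int\{p_{1/L}(y,\cdot)/\nu\}^2d\nu=p_{2/L}(y,y)/\nu(y)\le e^{Cd+U_\infty(y)} .
\]
For $t\ge1/L$ the claim follows from the $L^2$ decay implied by (iii). For smaller $t$ it is trivial.

(v) If $\varrho(X_0)\le r$, then $|\nabla U(X_0)|\le Cd$, with $C$ independent of $A_3$. Gr\"onwall's inequality gives
\[
|X_{1/L}-X_0|\le e\Big(Cd/L+\sqrt2\sup_{t\le1/L}|W_t|\Big).
\]
For large $A_3$ this exceeds $r$ with probability at most $e^{-d}$. Now use (ii), stationarity and a union bound. \halmos

\pf{Lemma \ref{probe}} Put $\varepsilon=N^{-1/3}$. We may assume $3mq^2\varepsilon\le1$, so that $q^2\varepsilon$ is as small as we like. We condition on the internal randomness of the procedure. Let $v_1,\ldots,v_q$ be the probed vectors after multiplication by $R_0$ or $R_1$. Let $\Gamma$ be their Gram matrix, and let $Y=(Gv_1,\ldots,Gv_q)$ be the matrix of answers.

{\it Step 1: the two sides remain nearly orthogonal.} The space $\cH'$ of symmetric $k$-tensors has dimension $N$, and $\cH\subset\cH'\otimes\cH'$. We may thus regard an element of $\cH$ as an $N\times N$ matrix. Using the matrix product and the Frobenius norm, define
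\[
\Lambda^2=\sum_{i,i'}\big(|\ip{v_i}{v_{i'}}|^2+\|v_{i'}v_i^*\|_F^2\big),
\]
where $i$ runs over the probes on side $0$ and $i'$ over those on side $1$.

Let $\tilde P$ be the law under which the answers are replaced by independent complex Gaussian vectors with covariance $I/m$, independent of $R$. The unitary group acts irreducibly on $\cH$ and on $\cH'$, and $\|v'v^*\|_F^2={\rm tr}(v^*v\,v'^*v')$. By Schur's lemma, the two terms in each summand have $\tilde P$-expectations $1/\dim\cH\le1/N$ and $1/N$. Hence $\tilde P(\Lambda>\varepsilon)\le q^2/(N\varepsilon^2)=q^2\varepsilon$.

Given $R$, each $v_i$ is a function of the earlier answers. Multiplying the successive conditional Gaussian densities shows that, where $\Gamma$ is invertible,
\[
\frac{dP}{d\tilde P}=(\det\Gamma)^{-m}\exp\{-m\,{\rm tr}\,Y(\Gamma^{-1}-I)Y^*\}.
\]
On $\{\Lambda\le\varepsilon\}$ we have $\|\Gamma-I\|\le\varepsilon$, and $\det\Gamma\le1$ by Hadamard's inequality. So the density is at least $1-2m\varepsilon\|Y\|_F^2$ there. Since $\tilde E\|Y\|_F^2=q$,
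\[
P(\Lambda>\varepsilon)\le q^2\varepsilon+2mq\varepsilon\le3mq^2\varepsilon .
\]
On $\{\Lambda\le\varepsilon\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{orth}
|\ip{v}{v'}|\le\varepsilon|v||v'|,\qquad\|v'v^*\|_F\le\varepsilon|v||v'|\qquad(v\in V_0,\ v'\in V_1).
\end{equation}
For $x\in\cK_0$ and $x'\in\cK_1$ it follows that $|\ip{\psi(x)}{\psi(x')}|\le10\sigma+\varepsilon\le1/4$. Together with \eqref{good}, this proves (iii).

{\it Step 2: knowledge from the two sides cannot be combined.} Put $V=V_0+V_1$. We show that \eqref{orth} implies
\begin{equation}\label{split}
{\rm dist}(\psi(x),V)\le\sigma\quad\Longrightarrow\quad x\in\cK_0\cup\cK_1 .
\end{equation}
Write $\psi=\psi(x)$. Let $E_x$ be the orthogonal projection that applies $xx^*$ to each of the first $k$ tensor factors, and let $E'_x$ do the same to the last $k$. They commute, and their product is the projection onto $\psi$. Thus $I-E_xE'_x\le(I-E_x)+(I-E'_x)$. For a symmetric tensor $v$, the two terms on the right give the same quadratic form. With $v^\perp=v-\ip{\psi}{v}\psi$, this gives
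\[
|v^\perp|^2\le2|(I-E_x)v|^2 .
\]

Let $v+v'$ be the projection of $\psi$ onto $V$, with $v\in V_0$ and $v'\in V_1$. By \eqref{orth}, $|v||v'|\le1$. In matrix notation, $\ip{v}{E_xv'}=(x^{\otimes k})^*v'v^*x^{\otimes k}$. So \eqref{orth} also gives $|\ip{v}{(I-E_x)v'}|\le2\varepsilon$. Since $(I-E_x)\psi=0$,
\[
\sigma^2\ge|(I-E_x)(v+v')|^2\ge\tfrac12\big(|v^\perp|^2+|v'^\perp|^2\big)-4\varepsilon .
\]
Hence $|v^\perp|$ and $|v'^\perp|$ are at most $2\sigma$. On the other hand, $\ip{\psi}{v}+\ip{\psi}{v'}\ge1-\sigma^2$. One of these terms, say the first, has modulus at least $2/5$. Then $|\psi-v/\ip{\psi}{v}|\le5\sigma$, which proves \eqref{split}.

{\it Step 3: unknown points are not hit.} Given $R$ and the answers, $G$ acts on $V^\perp$ as a fresh Gaussian matrix. Let $x'$ be a net point with $s={\rm dist}(\psi(x'),V)\ge\sigma/2$. Conditionally, $F(x')$ is complex Gaussian with covariance $s^2I/m$. Bounding its density by the maximum gives
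\[
P(|y_i-F(x')|\le3r\mid R,Y)\le\frac{(9mr^2/s^2)^m}{m!}\le(36er^2/\sigma^2)^m\le e^{-2m}.
\]
Except with probability $\ell e^{-m}$, this event occurs for no $i$ and no such $x'$. Suppose that this is so and that $G$ is good. Applying \eqref{net} to $\psi$ and $F$ shows that $|y_i-F(x)|\le2r$ implies ${\rm dist}(\psi(x),V)\le\sigma$. With \eqref{split}, this proves (i).

{\it Step 4: known points are predicted well.} Apply the Gram--Schmidt procedure to $v_1,\ldots,v_q$, choosing a new orthogonal unit vector at any degenerate step. Complete the result to an orthonormal basis $(e_i)$ of $\cH$. Each $e_i$ is determined by $R$ and the vectors $Ge_{i'}$ with $i'<i$. Hence the vectors $Ge_i$ are independent complex Gaussians with covariance $I/m$. Let $\tilde P_j$ be the projection onto the span of those $e_i$, $i\le q$, that belong to side $j$.

On $\{\Lambda\le\varepsilon\}$, the projection of $v_i$ onto the span of its predecessors has norm at most $\sqrt2\varepsilon$. So $|e_i-v_i|\le3\varepsilon$ and $\|\tilde P_j-P_j\|\le6q\varepsilon\le\sigma$. Except with probability $qe^{-m}$, we also have $|Ge_i|\le2$ for all $i\le q$. The range of $\tilde P_j-P_j$ lies in $V$, so then
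\[
\|G(\tilde P_j-P_j)\|\le12q^{3/2}\varepsilon\le\sigma .
\]

For fixed $x$, the vector $D_j(x)=G(I-\tilde P_j)\psi(x)$ has the form $\sum_i\alpha_iGe_i$. The coefficients are predictable, and $\sum_i|\alpha_i|^2=|(I-\tilde P_j)\psi(x)|^2$. For a unit vector $w$ and $t>0$, the exponential martingale inequality gives
\[
P\Big({\rm Re}\ip{w}{D_j(x)}\ge3t,\ \sum_i|\alpha_i|^2\le t^2\Big)\le e^{-9m}.
\]
A $1/2$-net of $5^{2m}$ unit vectors $w$ then yields
\[
P\Big(|D_j(x)|>6t,\ \sum_i|\alpha_i|^2\le t^2\Big)\le e^{-5m}.
\]
Apply this with $t=1$ and $t=7\sigma$, for both sides and all net points $x$. The total exceptional probability is at most $e^{-m}$. Outside it, \eqref{net} gives $\|D_j\|\le12$. If $x\in\cK_j$, the nearest net point $x'$ satisfies $|(I-\tilde P_j)\psi(x')|\le7\sigma$. Hence
\[
|F(x)-GP_j\psi(x)|\le|D_j(x')|+r+\sigma\le44\sigma ,
\]
which is (ii). \halmos

\pf{Lemma \ref{nochain}} Put $Q_0=\lfloor N^{1/20}\rfloor$. We construct a procedure that imitates the algorithm by means of probes. It uses $d^5$ probes for the input and $d^5$ probes for each evaluation, adding idle probes where necessary. We work with unconditioned $G$. Any instruction that is undefined when $G$ is not good may be completed arbitrarily. Since $R_1\Psi_x(t,w)=\Psi_{Rx}(t,Rw)$, one probe on side $1$ gives any one partial derivative of a chart centred at $Rx$. No knowledge of $R$ is needed for this.

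{\it The input.} The procedure draws a uniform point $x_a\in S$ and standard Gaussian vectors $\xi$ and $\xi'$, all independent. By probing values and first derivatives it computes
\[
o=F(x_o),\qquad a=F(x_a)+\Pi_{x_a}\xi/\sqrt K,\qquad b=F(Rx_o)+\Pi_{Rx_o}\xi'/\sqrt K .
\]
From then on $x_a\in\cK_0$ and $Rx_o\in\cK_1$. Given a good $G$, the law of $(a,b)$ is within $Ce^{-d}$ of $\nu\otimes\nu$, by Lemma \ref{pot}(ii).

{\it Locating a point.} Suppose the algorithm asks for an evaluation at $y$. In the coordinates of side $j$, the procedure knows the set $\cK_j$ and the function $GP_j\psi$. For each side it selects $\hat x_j\in\cK_j$ minimizing $|y-GP_j\psi(\hat x_j)|$. It then probes both values $F(\hat x_j)$.

Assume that the conclusions of Lemma \ref{probe} hold for $y$ and the probes made before this request. If $\varrho(y)\le2r$, then by (i) and (ii) the minimum is at most $2r+44\sigma$ on one of the sides. On that side
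\[
|y-F(\hat x_j)|\le2r+88\sigma\le r_0/2 .
\]
Consequently, if neither value is within $r_0/2$ of $y$, then $\varrho(y)>2r$. In that case $U_0=U_\infty+Ku(r)$ near $y$, which is known.

Otherwise the procedure chooses a side with $|y-F(\hat x_j)|\le r_0/2$. In the chart $f$ at $\hat x_j$, it runs gradient descent with step $1/2$ on $\frac12|y-f(\theta)|^2$, starting at zero. By Lemma \ref{geom}(ii), the minimizer has norm at most $\theta_0/2$, and the distance to it shrinks by a factor $3/4$ in each step. After $Cd$ steps the tangential component of $y-f(\theta)$ is at most $h$.

Let $\hat y$ be $y$ minus this component. The point of $M$ nearest to $\hat y$ is exactly $f(\theta)$. Therefore the second order Taylor polynomial of $U_0$ at $\hat y$ is determined by $o$ and the derivatives of $f$ at $\theta$ of order at most four. The procedure probes these. Altogether it has used fewer than $d^5$ probes.

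In both cases the procedure obtains approximations $\hat U(z)$ at the grid points $z$ involved in the evaluation, of which there are at most $4^d$. They satisfy
\[
|\hat U(z)-U_0(z)|\le Cd^{5/2}h^3 .
\]

{\it Answering exactly.} When a grid point $z$ is first needed, the procedure draws $\omega'_z$ uniformly from $[-1,1]$ and stores $\hat U(z)+h^{5/2}\omega'_z$. It answers evaluations by using the stored numbers as coefficients in \eqref{Udef}.

For the analysis, define $\omega_z\in[-1,1)$ by reducing $\omega'_z+h^{-5/2}\{\hat U(z)-U_0(z)\}$ modulo two. Use independent uniform variables at the remaining grid points. Each new $\omega_z$ is uniform given $G$, $R$ and the past. So the $\omega_z$ are independent and uniform, and they are independent of $G$, the input and the algorithm's own random numbers. The stored number equals the true coefficient of $U$ unless the reduction changes the value. As long as the approximations are valid, the total probability of such a change is at most $Q_04^dCd^{5/2}h^{1/2}\le e^{-d}$. Outside the exceptional events, the imitation is thus a true run of the algorithm on $U$.

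{\it The output.} Apply Lemma \ref{probe} once more, to the points returned. Suppose that its conclusions hold and that these points form a chain $(y_i)$ from $a$ to $b$. Choose $x_i\in S$ with $|y_i-F(x_i)|\le r$. Except with probability $2e^{-d}$, we can take the first of them to be $x_a$ and the last to be $Rx_o$. By (i), all $x_i$ lie in $\cK_0\cup\cK_1$. So $x_{i-1}\in\cK_0$ and $x_i\in\cK_1$ for some $i$. But $|F(x_i)-F(x_{i-1})|\le3r<1$, which contradicts (iii).

We have used Lemma \ref{probe} at most $Q_0+1$ times, with $q\le(Q_0+1)d^5$ and $\ell\le3e^{d/10}$. Conditioning on $G$ being good at most doubles the exceptional probabilities. By \eqref{Nsize}, their sum is at most
\[
Cd^{11}N^{3/20-1/3}+Ce^{-d/4}\le CN^{-0.11}\le N^{-1/10}.
\]
\halmos

\pf{Theorem \ref{main}} Let $\mathcal U$ consist of the potentials $y\mapsto U(o+y/\sqrt L)$, for all good $G$ and all $\omega$. The corresponding diffusion is $\sqrt L(X_{t/L}-o)$. Lemma \ref{pot} gives \eqref{lip}, \eqref{gap} and \eqref{mix}. Before rescaling, part (i) of that lemma also gives
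\[
\ip{\nabla U(y)-\nabla U(y')}{y-y'}\ge\lambda|y-y'|^2-Cd|y-y'| .
\]
This implies \eqref{contr} with $\mu_0=\lambda/(2L)$ and $\beta=Cd$. By \eqref{Nsize}, we can choose $c$ so that $Q\le N^{1/20}$. An algorithm for the rescaled potential is an algorithm for $U$ that is told $o$, so we argue in the units of Section 3.

(a) By Lemma \ref{nochain}, there is a fixed potential for which the algorithm returns a chain with probability at most $N^{-1/10}$ when $(a,b)\sim\nu\otimes\nu$. By Lemma \ref{pot}(ii), $|X_0-o|\le5$ except with probability $Ce^{-d}$. Hence, by Lemma \ref{pot}(iv), the law of $(X_0,X_{T/L})$ is within $Ce^{-d}$ of $\nu\otimes\nu$ when $T\ge C\kappa d$. The true bridge, averaged over its end-points, is the stationary process. By Lemma \ref{pot}(v), it is a chain except with probability $e^{-d/2}$. The error is therefore at least
\[
1-N^{-1/10}-Ce^{-d/2}\ge1-N^{-1/20}\ge1-1/Q .
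\]

(b) Modify the algorithm so that it returns $Y_0,\ldots,Y_i,Y'_{j-1},\ldots,Y'_0$ if it finds $Y_i=Y'_j$. Fix a potential for which this output is a chain with probability at most $N^{-1/10}$. By Lemma \ref{pot}(v), both $Y$ and $Y'$ are chains except with probability $\eta+\eta'+e^{-d/2}$. If both are chains and they meet, the output is a chain. The claim follows. \halmos

\pf{Theorem \ref{upper}} Take
\[
\cE_0=4e^{8\beta}/\eta,\qquad n_0=\lceil4\cE_0/\eta\rceil,\qquad1/\delta=\lceil(24n_0/\eta)^2dT\rceil .
\]
Put $\epsilon=\sqrt{dT\delta}$, and note that $\delta\le1/T\le\mu$.

First let $Y$ be a forward Euler scheme with $Y_0\sim\nu$, let $a\sim\nu$ be independent of it, and construct $Y'$ and $\cE$ as in steps 2 and 3. The $s_i$ are predictable and $\sum_i|s_i|^2\le8\beta$. Hence $E\cE^2\le e^{8\beta}$. Under the measure with density $\cE$, the process $Y'$ is an Euler scheme from $a$, and the law of $(a,Y_0)$ is unchanged.

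Put $D_i=|Y'_i-Y_i|$. Up to time $T-1$, we have $D_i^2\le(1-\mu\delta)D_{i-1}^2$ if $D_{i-1}^2\ge\beta$, and $D_i\le2\sqrt\beta$ otherwise. So if $D_0^2\le4\beta e^{\mu(T-1)}$, the distance at time $T-1$ is at most $2\sqrt\beta$. After that time,
\[
D_i\le\{(1+\delta)D_{i-1}-4\delta\sqrt\beta\}^+\le(D_{i-1}-2\delta\sqrt\beta)^+ ,
\]
and therefore $Y'_I=Y_I$. Integration by parts, \eqref{lip} and \eqref{contr} give
\[
2d=E\ip{\nabla U(a)-\nabla U(Y_0)}{a-Y_0}\ge\mu ED_0^2-2\beta .
\]
By Markov's inequality, the condition on $D_0$ fails with probability at most $(d/\mu)e^{-\mu(T-1)}\le\eta/4$.

It follows that the measure
\[
\mathcal M=E\big[\min(\cE,\cE_0)\,1_{\{Y'_I=Y_I\}}\,;\,Y'\in\cdot\,\big]
\]
is dominated by the law of the Euler scheme from $\nu$. Its mass is at least $1-\eta/4-E\cE^2/\cE_0\ge1-\eta/2$. Let $\nu(a)\tilde q(a,b)$ be the density of the end-points under $\mathcal M$, and let $\nu_I$ be the density of $Y_I$.

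Consider an ideal algorithm that in step 1 draws the forward scheme conditioned on $Y_I=b$. Its acceptance probability is $\alpha=\tilde q(a,b)/\{\cE_0\nu_I(b)\}$. An accepted path has the law of $\mathcal M$ given the end-points. Since $\alpha(1-\alpha)^{n_0}\le1/n_0$,
\[
\iint\nu(a)\tilde q(a,b)(1-\alpha)^{n_0}da\,db\le\cE_0/n_0\le\eta/4 .
\]
Suppose $(a,b)$ are the end-points of an Euler scheme from $\nu$. Then both the law of that scheme and the law of the ideal output dominate the measure $\{1-(1-\alpha)^{n_0}\}\mathcal M$. So they are within $3\eta/4$ of each other.

It remains to remove the idealization. By Lemma \ref{euler} and reversibility, the forward and the reversed Euler schemes from $\nu$ are within $2\epsilon$. Their conditional laws given $Y_I=b$ are therefore within $4\epsilon$ on average over $b\sim\nu$. Replacing the $n_0$ actual proposals by ideal ones thus costs at most $4n_0\epsilon$. Passing from the diffusion to the Euler scheme costs $\epsilon$ for the end-points and $\epsilon$ for the target. The error is at most $3\eta/4+6n_0\epsilon\le\eta$. The number of evaluations is at most $3n_0T/\delta\le Ce^{24\beta}dT^2\eta^{-8}$. \halmos

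\pf{Corollary \ref{sharp}} Take $\mu=\mu_0/2$. The upper bound is Theorem \ref{upper}. For the lower bound, apply Theorem \ref{main} in dimension $d'=\lfloor c'\beta\rfloor$ with $\kappa=d'^2$, where $c'$ is a small constant. Add $d-d'$ coordinates $z$ with potential $|z|^2/2$. The new potential satisfies \eqref{lip}, and it satisfies \eqref{gap} by tensorization. The inner product in \eqref{contr} is at least $\mu_0|y-y'|^2-Cd'$, so \eqref{contr} holds when $c'$ is small.

A bridge algorithm for the new potential gives one for the old potential with no greater cost or error. One draws the end-points of the added Ornstein--Uhlenbeck coordinates and discards these coordinates from the output. The range of $T$ is contained in $[Cd'^3,e^{d'/10}]$, and $Q\ge e^{cd'}$. \halmos

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

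\hspace*{-1.5em}Arnaudon, M., Thalmaier, A.\ and Wang, F.-Y.\ (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. {\it Bull.\ Sci.\ Math.} 130, 223--233.

Bakry, D., Barthe, F., Cattiaux, P.\ and Guillin, A.\ (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. {\it Electron.\ Commun.\ Probab.} 13, 60--66.

Baraniuk, R.\ G.\ and Wakin, M.\ B.\ (2009). Random projections of smooth manifolds. {\it Found.\ Comput.\ Math.} 9, 51--77.

Beskos, A., Papaspiliopoulos, O.\ and Roberts, G.\ O.\ (2006). Retrospective exact simulation of diffusion sample paths with applications. {\it Bernoulli} 12, 1077--1098.

Bladt, M., Finch, S.\ and S{\o}rensen, M.\ (2016). Simulation of multivariate diffusion bridges. {\it J.\ R.\ Stat.\ Soc.\ B} 78, 343--369. Corrigendum (2022), 84, 1581--1585.

Bladt, M.\ and S{\o}rensen, M.\ (2014). Simple simulation of diffusion bridges with application to likelihood inference for diffusions. {\it Bernoulli} 20, 645--675. Corrigendum with M.\ Mider (2021), 27, 218--220.

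Blanchet, J., Jin, J.\ and Liu, H.\ (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Brascamp, H.\ J.\ and Lieb, E.\ H.\ (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it J.\ Funct.\ Anal.} 22, 366--389.

Charles, D.\ X., Lauter, K.\ E.\ and Goren, E.\ Z.\ (2009). Cryptographic hash functions from expander graphs. {\it J.\ Cryptology} 22, 93--113.

Chewi, S., Erdogdu, M.\ A., Li, M., Shen, R.\ and Zhang, M.\ S.\ (2022). Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. {\it Proc.\ COLT}.

Delyon, B.\ and Hu, Y.\ (2006). Simulation of conditioned diffusion and application to parameter estimation. {\it Stochastic Process.\ Appl.} 116, 1660--1675.

Eberle, A.\ (2016). Reflection couplings and contraction rates for diffusions. {\it Probab.\ Theory Related Fields} 166, 851--886.

Folland, G.\ B.\ (1972). The tangential Cauchy--Riemann complex on spheres. {\it Trans.\ Amer.\ Math.\ Soc.} 171, 83--133.

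Ge, R., Lee, H.\ and Risteski, A.\ (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. {\it Proc.\ NeurIPS}.

Goldreich, O.\ and Ron, D.\ (2002). Property testing in bounded degree graphs. {\it Algorithmica} 32, 302--343.

Gupta, S., Jalal, A., Parulekar, A., Price, E.\ and Xun, Z.\ (2024). Diffusion posterior sampling is computationally intractable. {\it Proc.\ ICML}.

Heng, J., De Bortoli, V., Doucet, A.\ and Thornton, J.\ (2021). Simulating diffusion bridges with score matching. arXiv:2111.07243.

Kumar, V.\ S.\ A.\ and Ramesh, H.\ (2001). Coupling vs.\ conductance for the Jerrum--Sinclair chain. {\it Random Structures Algorithms} 18, 1--17.

Lindvall, T.\ and Rogers, L.\ C.\ G.\ (1986). Coupling of multidimensional diffusions by reflection. {\it Ann.\ Probab.} 14, 860--872.

Mider, M., Jenkins, P.\ A., Pollock, M., Roberts, G.\ O.\ and S{\o}rensen, M.\ (2019). Simulating bridges using confluent diffusions. arXiv:1903.10184.

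Roberts, G.\ O.\ and Stramer, O.\ (2001). On inference for partially observed nonlinear diffusion models using the Metropolis--Hastings algorithm. {\it Biometrika} 88, 603--621.

Schauer, M., van der Meulen, F.\ and van Zanten, H.\ (2017). Guided proposals for simulating multi-dimensional diffusion bridges. {\it Bernoulli} 23, 2917--2950.

Zhou, H.\ and Suzuki, T.\ (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

\endgroup
\end{document}
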